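# How Far Ahead Historical Energy Is Sufficient for Training Response

Claude

*Autonomous unpublished manuscript*

## Table of Contents

01 Training History and Forecast Range

02 Discarded Energy vs. Forecast Horizon

03 The Geometry of Extrapolation

04 Consequences and Test Cases

05 Concluding Remarks

---

# 01 Training History and Forecast Range

## From compressed history to forecast range

1. **Compressed training.** A subspace fitted to past updates can be used to forecast later ones.
2. **The usual selection rule.** Leading singular directions are kept until they hold a fraction $1-\varepsilon$ of the update energy.
3. **The known obstacle.** Wu and Zhou (2026) show that this rule can drop a direction that the forecast needs. For fixed windows and vanishing step size, their one-dimensional forecast error is proportional to the square root of the discarded energy.
4. **This work.** We let the window lengths, the dimension and the selected rank vary, and we do not send the step size to zero.

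**Problem Statement:** How many future steps, at what accuracy, does a retained fraction $1-\varepsilon$ of $P$ past updates guarantee?

## Related work: three lines of research

**Energy and response.** Wu and Zhou (2026) provide the forecasting protocol used here. Error bounds for Galerkin dynamics on singular-vector spaces go back to Kunisch and Volkwein (2001). Koc et al. (2021) and García-Archilla, John and Novo (2024) give pointwise-in-time versions. Those bounds concern the time interval containing the snapshots.

**Scalar extrapolation.** Brown and Grabovsky (2024) show that a discrepancy $\delta$ between completely monotone functions on $[0,1]$ can grow to $\delta^{(2/\pi)\arcsin(1/t)}$ at $t>1$. This is the closest analytic result, and the arcsine exponent is theirs. It assumes a continuum of observations and involves no subspace. Demanet and Townsend (2016) treat equispaced samples on a Bernstein ellipse and prove optimality under oversampling. Newman and Rivlin (1976) approximate $x^t$ by polynomials of degree about $\sqrt t$, which corresponds to our endpoint $\varepsilon=0$.

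**Discrete potential theory.** Rakhmanov (1996) introduced constrained equilibrium measures for discrete extremal problems. Beckermann and Gryson (2010) developed the rational version on symmetric sets. Our auxiliary measure belongs to that theory, and we claim no novelty for it.

## The open question and the contributions

To our knowledge, the worst-case future error of an energy-truncated history had not been determined.

**An exact rate.** On convex quadratic losses, we find its exponential rate jointly in the history length $P$, the horizon $H$ and the cutoff $\varepsilon$. The result is uniform in dimension and curvature spectrum.

**A horizon law.** The reliable horizon has order $P\min\{P,\log(1/\varepsilon)\}$. For long histories and $H=P$, the worst error is $\varepsilon^{1/6+o(1)}$, far above $\sqrt\varepsilon$.

**No repair by a few directions.** Adding the gradient, its curvature action, or any fixed number of directions chosen from the future leaves the rate unchanged.

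The scalar theory leaves two main difficulties. Restricted dynamics require approximation in a curvature norm that the SVD never sees. A lower bound must defeat the particular space that the SVD selects.

---

# 02 Discarded Energy vs. Forecast Horizon

**Setup:** Which forecast is judged, and over which training runs?

## One history, two responses

Let $u_t=\theta_{t+1}-\theta_t=-\eta\nabla\mathcal L(\theta_t)$. The history is $U=[u_0,\dots,u_{P-1}]$ and the anchor is $\theta_P$. Put
$$\Gamma=\eta\nabla^2\mathcal L(\theta_P),\qquad A=I-\Gamma,\qquad T=P+H.$$

Let $V_\varepsilon$ be spanned by the fewest leading left singular vectors of $U$ that discard at most $\varepsilon\|U\|_F^2$. Ties are broken arbitrarily. Let $\Pi$ be its orthogonal projector.

| Response | Recurrence, started at zero |
|---|---|
| LocalFull | $\Delta_{h+1}=\Delta_h+u_P-\Gamma\Delta_h$ |
| Restricted | $\hat\Delta_{h+1}=\hat\Delta_h+\Pi(u_P-\Gamma\hat\Delta_h)$ |

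The forecast error is
$$E=\frac1H\sum_{h=1}^H\frac{\|\Delta_h-\hat\Delta_h\|}{\|\Delta_h\|}.$$

## The worst case ranges over all dimensions and spectra

A run is **admissible** if it meets three conditions.

| Condition | Requirement |
|---|---|
| Loss | Quadratic, in any finite dimension |
| Curvature and step | $0\preceq\Gamma\preceq I$ |
| Training has not stalled | $\Vert u_P\Vert\ge\frac12\Vert u_0\Vert>0$ |

For such a run, $u_t=A^tu_0$, and $\Delta_h=\sum_{t=P}^{P+h-1}u_t$ is the true displacement. Define
$$\mathcal E(P,H,\varepsilon)=\min\Big\{1,\ \sup_{\text{admissible runs}}E\Big\}.$$

## An effective history length sets the rate

For $0<c\le1$, let
$$\ell(c)=\int_0^\pi\frac{c\,d\vartheta}{1+\sqrt{1+c\cos\vartheta}}.$$
By convexity and symmetry, $\ell(c)/c$ increases from $\pi/2$ to $\ell(1)=2\log(1+\sqrt2)$.

Write $L=\log(1/\varepsilon)$, with $L=\infty$ when $\varepsilon=0$. Take the largest $c\le1$ such that $P\ell(c)\le L/2$, and set
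$$N=cP,\qquad \Lambda=P\ell(c).$$
Then $N\asymp\min\{P,L\}$ and $\pi N/2\le\Lambda\le2N$. Also $\sqrt\varepsilon\le e^{-\Lambda}$, with equality if $c<1$.

Finally, define
$$w(y)=\frac{NP}{2y\sqrt{|y^2-P^2|}},\qquad X(t)=2\int_t^\infty\operatorname{arsinh}w(y)\,dy\quad(t\ge P),\qquad X_*=X(T).$$

---

# 03 The Geometry of Extrapolation

**Theory:** How large can a response become after staying small throughout the history?

## One function governs every history, horizon and cutoff

**Theorem 1 (sharp rate).** There is an absolute constant $C$ such that, for all $P,H\ge1$ and $0\le\varepsilon\le\frac12$,
$$\exp\Big(-X_*-C\sqrt{(2+X_*)\log(2+X_*)}\Big)\ \le\ \mathcal E(P,H,\varepsilon)\ \le\ (2+X_*)^Ce^{-X_*}.$$
The lower bound also holds with unrestricted coefficients in $V_\varepsilon$ at each horizon.

**Proof idea.** Updates extend analytically to complex time. We construct a rational function whose zeros are selected historical times. Interpolation at those times gives the upper bound. A function of the same kind gives the discarded direction in the lower bound.

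Throughout, $\|u_0\|=1$, and $C$ denotes an absolute constant that may change. For $\operatorname{Re}z>0$, define $A^z$ spectrally, with $0^z=0$. It is analytic and has norm at most one.

## The rate is a potential

Let $\mu$ have density $\rho=\frac2\pi\arcsin\min\{1,w\}$ on $(0,P)$. Thus $\rho\le\min\{1,w\}$. Call the interval $\{x\in(0,P):w(x)\le1\}$ the *band*. Put
$$g(t,x)=\log\Big|\frac{t+x}{t-x}\Big|,\qquad W(t)=\int g(t,x)\,d\mu(x).$$

**Lemma 1.** We have $W=X$ on $[P,\infty)$. Moreover $W\le\Lambda$ on $(0,P]$, with equality on the band. To the left of the band, $W'=2\operatorname{arcosh}w$.

*Proof.* By scaling, take $P=1$. For $0<\gamma<1$, choose $0<\alpha<\beta$ with $\alpha^2+\beta^2=1$ and $2\alpha\beta=\gamma$. Set
$$Q_\gamma(x)=(x^2-\alpha^2)(x^2-\beta^2)=x^4-x^2+\gamma^2/4.$$
Let $\omega_\gamma=\pi^{-1}|Q_\gamma|^{-1/2}$ on $(\alpha,\beta)$, and zero elsewhere. Direct integration gives $\rho=\int_0^c\omega_\gamma\,d\gamma$.

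The potential $W_\gamma$ of $\omega_\gamma$ is continuous and vanishes at $0$ and $\infty$. Since $\partial_tg=2x/(x^2-t^2)$, the substitution $y=x^2$ turns $W_\gamma'$ into the Cauchy transform of an arcsine law. Therefore $W_\gamma'$ equals $Q_\gamma^{-1/2}$, $0$ and $-Q_\gamma^{-1/2}$ on $(0,\alpha)$, $(\alpha,\beta)$ and $(\beta,\infty)$, respectively.

The maximum of $W_\gamma$, attained on $[\alpha,\beta]$, is
$$\int_0^{\pi/2}\frac{d\vartheta}{\sqrt{\beta^2-\alpha^2\sin^2\vartheta}}=\int_0^{\pi/2}\frac{d\vartheta}{\sqrt{1+\gamma\cos2\vartheta}}.$$
This equality is Gauss's arithmetic–geometric mean transformation for the pair $\beta\pm\alpha=\sqrt{1\pm\gamma}$. The intervals $[\alpha,\beta]$ shrink to the band as $\gamma$ increases to $c$. Integrating over $0<\gamma<c$ proves all the claims. ∎

We record four properties of $X$.

**(X1)** The function $tX(t)$ is nonincreasing, and
$$NP/t\le X(t)\le N\arcsin(P/t)\le\min\{\Lambda,\pi NP/(2t)\}.$$
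Indeed, $tg(t,x)$ decreases for $t>x$, and $tX(t)\to NP$. The upper bound follows from $\operatorname{arsinh}w\le w$.

**(X2)** The function $hX(P+h)$ is nondecreasing, because $hg(P+h,x)$ is.

**(X3)** For $t\ge P+1$, we have $X(t-1)\le X(t)+C\log(2+X(t))$. To see this, use $w(y)\le\sqrt{N/(y-P)}$. If $t\le3P$, the difference is at most $C\log(2+N)$, and $X(t)\ge N/3$. If $t>3P$, the difference is at most $2$.

**(X4)** Multiplying $c$ by $\kappa\ge1$ multiplies $\Lambda$ by at least $\kappa$ and $X$ by at most $\kappa$. For $\kappa\le1$ the inequalities reverse. This follows from monotonicity of $\ell(c)/c$ and concavity of $\operatorname{arsinh}$.

## Integer times reproduce the potential

**Lemma 2.** Suppose $N\ge2$. There is a set $S\subset\{1,\dots,P-1\}$, equal to the whole set when $c=1$, for which
$$B(z)=\prod_{i\in S}\frac{z-i}{z+i},\qquad B_j(z)=\prod_{i\in S\setminus\{j\}}\frac{z-i}{z+i}$$
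have the following properties.

1. $|B(j)|\le N^Ce^{-\Lambda}$ for integers $1\le j<P$.
2. $|B_j(j)|\ge N^{-C}e^{-\Lambda}$ for $j\in S$.
3. For $t\ge P$, both $-\log B(t)$ and $-\log B_j(t)$ equal $X(t)+O(\log(2+X(t)))$.
4. $\sum_{j\in S}j\le CNP$.

*Proof.* Let $m(x)=\mu([x,P])$. Put $j$ in $S$ when $\lfloor m(j)\rfloor>\lfloor m(j+1)\rfloor$. If $c=1$, then $\rho=1$ and every $j$ is selected. In general, $\rho\le1$ gives
$$|\#(S\cap\mathcal I)-\mu(\mathcal I)|\le3\quad\text{for every interval }\mathcal I.\tag{1}$$
Together with $\int x\,d\mu\le\pi NP/4$, this proves property 4.

Substituting $x=Pe^{-v}$ in $\rho\le w$ shows that
$$\mu([x,xe^r])\le CN\sqrt r\qquad(0<r\le2).\tag{2}$$
For $i\in S$ we have $\mu([i,P])\ge1$. For $i<j$ in $S$ we have $\mu([i,j+1])\ge1$ and $(j+1)/i\le(j/i)^2$. By (2), both $\log(P/i)$ and $\log(j/i)$ are at least $1/(CN^2)$.

We can therefore choose $y_0=C\log N\ge2\log N$ that bounds $g(j,i)$ for distinct $i,j\in S$. It can also be chosen to bound $g(t,i)$ for $t\ge P$.

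The set $\{x>0:g(t,x)>y\}$ is the interval $(t\tanh\frac y2,\,t\coth\frac y2)$. For $y\ge y_0$, its mass is at most $CNe^{-y/2}$ by (2). Integrate (1) over $y<y_0$, and this mass bound over $y\ge y_0$. The result is
$$\sum_{i\in S}\min\{g(t,i),y_0\}=W(t)+O(\log N)\qquad(t>0).\tag{3}$$

This proves property 2. It also proves property 3 for $t\le2P$, where $X(t)\ge N/2$. For $t>2P$, the kernel is at most $\log3$, so (1) gives an $O(1)$ error.

For property 1, suppose $j\notin S$. Then $\mu([j,j+1])<1$, so $[j,j+1]$ meets the band. Between $1$ and the band we have $w\le N$. Lemma 1 gives $W(j)\ge\Lambda-2\log(2N)$, and (3) finishes the proof. ∎

## Small historical values control future values

Let $\mathcal D=\{z:\operatorname{Re}z>|z|^2/(NP)\}$, the disc with diameter $(0,NP)$.

**Lemma 3.** Let $N\ge2$, and let $F$ be analytic on $\mathcal D$ with values in a Hilbert space. Suppose
$$\|F\|\le a\ \text{ on }\mathcal D,\qquad \|F(j)\|\le aN^{C_0}(j/P)e^{-\Lambda}\quad(j=1,\dots,P-1).$$
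Then $\|F(t)\|\le a(2+X(t))^Ce^{-X(t)}$ for $P\le t<NP$, where $C$ depends only on $C_0$.

*Proof.* For bounded $N$ the claim follows from $X\le2N$, so assume $N$ is large. Apply Lemma 2 with the same $P$ and with $N'=N-C_1\log N$. By (X4) and $X\le2N$,
$$\Lambda'\le\Lambda-C_1\log N,\qquad X(t)-C\log(2+X(t))\le X'(t)\le X(t).$$
Here primes mark the new parameters.

Properties 2 and 4 give $\sum_{j\in S}\|F(j)\|/|B_j(j)|\le a$ once $C_1$ is large. Hence
$$F_0(z)=\sum_{j\in S}F(j)\frac{B_j(z)}{B_j(j)}$$
interpolates $F$ on $S$ and has norm at most $a$ on $\mathcal D$.

On $\partial\mathcal D$ we have $|z-j|^2\ge|z|^2/2$, so
$$-\log|B(z)|\le\sum_{j\in S}\frac{2j\operatorname{Re}z}{|z-j|^2}\le\sum_{j\in S}\frac{4j}{NP}\le C.$$
The maximum principle for $(F-F_0)/B$ now gives
$$\|F(t)\|\le CaB(t)+a\max_jB_j(t).$$
Apply property 3. ∎

## Mean energy controls individual updates

Set $G=UU^\top/P$ and $|v|_G^2=\langle v,(G+\varepsilon I)v\rangle$.

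**Lemma 4.** Consider an admissible run with $2\le L<\infty$. For every $v$ and every integer $1\le t<P$,
$$|\langle v,u_t\rangle|+t\,|\langle v,u_{t-1}-u_t\rangle|\le L^C\sqrt{P/t}\;|v|_G.\tag{4}$$
This also holds at $t=P$ if $P\ge32\lceil L\rceil^2$. Every retained eigenvalue of $G$ is at least $\varepsilon/L^C$.

*Proof.* Let $f(z)=\langle v,A^zu_0\rangle$, and let $p$ be its Taylor polynomial at $t$ of degree $n=\lceil L\rceil$. On $[t/2,t]$, Cauchy's estimates give
$$|f-p|+t|f'-p'|\le Cn2^{-n}\|v\|\le C\sqrt\varepsilon\|v\|.$$
Markov's inequality on that interval gives $\max|p'|\le(4n^2/t)\max|p|$. Thus $|p|\ge\frac12\max|p|$ on a subinterval of length $t/(8n^2)$.

If $t\ge32n^2$, this subinterval contains at least $t/(16n^2)$ integers below $t$. The sum of $f^2$ over them is at most $P\langle v,Gv\rangle$. Hence $\max|p|\le Cn\sqrt{P/t}\,|v|_G$, and (4) follows. If $t<32n^2$, use instead $|\langle v,u_s\rangle|\le\sqrt P\,|v|_G$ for $s<P$.

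For the last claim, take vector Taylor polynomials of degree $O(L)$ at $P,P/2,P/4,\dots$. A total of $O(L)$ such polynomials approximates every $u_t$ with $\varepsilon P/16\le t<P$ to within $\sqrt\varepsilon/4$. Their coefficients, together with $u_0$, span a space of dimension $d\le CL^2$ with mean squared historical residual at most $\varepsilon/8$.

The eigenvalues $s_1\ge s_2\ge\cdots$ of $G$ therefore satisfy $\sum_{i>d}s_i\le\varepsilon/8$. If $s_k$ is the last retained one, minimality gives $\sum_{i\ge k}s_i>\varepsilon\operatorname{tr}G\ge\varepsilon/4$. Thus $ds_k\ge\varepsilon/8$. ∎

## The SVD space is also accurate in the curvature norm

Write $\langle v,y\rangle_\Gamma=P\langle v,\Gamma y\rangle$. The elementary bound $\|v\|_\Gamma\le\sqrt P\|v\|$ is useless for long histories. The next lemma removes that loss.

**Lemma 5.** Suppose $N$ exceeds an absolute constant. For each $1\le t<P$ there is $v_t\in V_\varepsilon$ with
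$$\|u_t-v_t\|+\|u_t-v_t\|_\Gamma\le N^C(P/t)\sqrt\varepsilon.$$

*Proof.* If $P\le N^3$, take $v_t=\Pi u_t$, whose error is at most $\sqrt{P\varepsilon}$. Otherwise $c<1$, so $\pi N\le L\le4N$ and (4) holds up to $t=P$.

Besides (4), we use only these facts about $G$:
$$\operatorname{tr}G\le2,\qquad \operatorname{tr}(P\Gamma G)\le2,\qquad \langle v,Gv\rangle_\Gamma\ge-N^C|v|_G^2.\tag{5}$$
The first is immediate. The second follows by summing $\langle u_t,\Gamma u_t\rangle\le\|u_t\|^2-\|u_{t+1}\|^2$. For the third, put $f_t=\langle v,u_t\rangle$ and apply (4) to
$$\langle v,Gv\rangle_\Gamma=\sum_{t<P}f_t(f_t-f_{t+1})\ge-\tfrac12f_P^2.$$

We use an iterated Tikhonov filter. Let $J=\varepsilon(G+\varepsilon I)^{-1}$, so that $|Jv|_G^2=\varepsilon\langle Jv,v\rangle$. Pairing $(G+\varepsilon I)Jv=\varepsilon v$ with $P\Gamma Jv$ gives
$$\|Jv\|_\Gamma^2\le\langle Jv,v\rangle_\Gamma+N^C\langle Jv,v\rangle.\tag{6}$$
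Expanding the square and using $0\preceq J\preceq I$, we obtain
$$\|(I-J)v\|_\Gamma^2\le\|v\|_\Gamma^2+N^C\|v\|^2,\qquad \|(I-J)v\|\le\|v\|.\tag{7}$$

By (4), $|Ju_t|_G\le\varepsilon N^C\sqrt{P/t}$. Now apply (6), and (4) at times $t$ and $t+1$, using $\Gamma u_t=u_t-u_{t+1}$. This gives
$$\|Ju_t\|+\|Ju_t\|_\Gamma\le N^C(P/t)\sqrt\varepsilon.$$

Take $n=\lceil4L\rceil+1$ and $y=(I-J)^nu_t$. Since $u_t-y=\sum_{i<n}(I-J)^iJu_t$, (7) gives the desired bound for $u_t-y$.

Set $v_t=\Pi y$. Discarded eigenvalues are at most $2\varepsilon$, so $y-v_t=Gy'$ with
$$\|y'\|\le\max_{0\le s\le2\varepsilon}\frac{s^{n-1}}{(s+\varepsilon)^n}\le\frac{(2/3)^{n-1}}{\varepsilon}\le\sqrt\varepsilon.$$
Finally, $\|Gy'\|\le2\sqrt\varepsilon$ and $\|Gy'\|_\Gamma^2\le\operatorname{tr}(P\Gamma G)\operatorname{tr}(G)\|y'\|^2\le4\varepsilon$. ∎

## Proof of the upper bound: extrapolate the residual

Since $\mathcal E\le1$, we may assume that $X_*$ exceeds a large constant. By (X1), $N$ is then large and $T\le NP/2$.

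**The denominator.** Let $a=\|(I+T\Gamma)^{-1}u_0\|$. For $0\le\lambda\le1$,
$$(1-\lambda)^P\le\frac{T/P}{1+T\lambda},\qquad \sum_{i<h}(1-\lambda)^i\ge\frac h{1+h\lambda}.$$
The first inequality gives $a\ge P/(2T)\ge1/N$.

Both left sides decrease in $\lambda$. Chebyshev's integral inequality for the spectral measure of $u_0$ therefore gives
$$\|\Delta_h\|\ge\|u_P\|\,\Big\|\sum_{i<h}A^iu_0\Big\|\ge\frac{ha}2.\tag{8}$$

**The residual.** Let $R$ be the orthogonal projector onto $V_\varepsilon$ for the norm $\|v\|_*^2=\langle v,(I+T\Gamma)v\rangle$. Define
$$F(z)=\Big(\frac z{z+T}\Big)^3(I-R)A^zu_0.$$
The spectral theorem gives
$$\|A^zu_0\|_*^2\le a^2\sup_{\lambda\ge0}(1+T\lambda)^3e^{-2\lambda\operatorname{Re}z}\le Ca^2(1+T/\operatorname{Re}z)^3.$$
On $\mathcal D$,
$$\Big(1+\frac T{\operatorname{Re}z}\Big)\frac{|z|^2}{|z+T|^2}\le\frac{|z|^2+TNP}{|z|^2+T^2}\le\frac{NP}T\le X_*.$$
Hence $\|F\|_*\le CaX_*^{3/2}$ there. Lemma 5, with $T/P\le N$ and $a\ge1/N$, gives $\|F(j)\|_*\le aN^C(j/P)e^{-\Lambda}$ at historical times.

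Apply Lemma 3. For $P\le t\le T$, (X1) shows that both $T/t$ and $X_*$ are at most $X(t)$. Therefore
$$\|(I-R)u_t\|\le a(2+X(t))^Ce^{-X(t)}\le\xi:=a(2+X_*)^Ce^{-X_*}.$$
The second inequality uses that $X_*$ is large.

**The restricted dynamics.** Use the classical Ritz splitting (Wheeler, 1973):
$$r_h=(I-R)\Delta_h,\qquad e_h=R\Delta_h-\hat\Delta_h\in V_\varepsilon.$$
Since $\Pi(I+T\Gamma)r_h=0$, the two recurrences give
$$e_{h+1}=(I-\Pi\Gamma)e_h-\Pi(r_{h+1}-r_h)+\Pi r_h/T.$$
The map $I-\Pi\Gamma$ has norm at most one on $V_\varepsilon$. Also $\|r_{h+1}-r_h\|\le\xi$ and $\|r_h\|\le h\xi$. Thus $\|e_h\|\le2h\xi$, and
$$\|\Delta_h-\hat\Delta_h\|\le3h\xi.\tag{9}$$
Divide by (8) and average. ∎

## Proof of the lower bound: construct a discarded direction

**A planar run handles rates close to $\Lambda$.** Suppose $c<1$, and take $u_t=(1,\sqrt\varepsilon\,2^{-t/P})$. This run is admissible, and $V_\varepsilon$ is a line.

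Its direction $v$ has positive entries and is proportional to $\sum_{t<P}\langle v,u_t\rangle u_t$. The weights decrease in $t$, so its slope lies between $\sqrt\varepsilon/(2\log2)$ and $\sqrt\varepsilon$. Every $\Delta_h$ has slope at most $\sqrt\varepsilon/2$. Every relative distance to the line is therefore at least $e^{-\Lambda}/10$.

This proves the claim when $c<1$ and either $N$ is bounded or $\Lambda-X_*<\sqrt{N\log N}$. Two cases remain.

- If $c=1$, put $\kappa=1$.
- If $c<1$, $N\ge N_0$ and $\Lambda-X_*\ge\sqrt{N\log N}$, put $\kappa=1+C_2\log N/(\Lambda-X_*)$.

The constant $C_2$ is chosen below, and $N_0$ is then taken large enough that $\kappa\le2$.

**The run.** Let $\sigma=\lceil P/N\rceil$. In $L^2(0,\infty)\oplus\mathbb R$, take
$$u_t=\big(\lambda\mapsto\sqrt\sigma\,e^{-\lambda(t+\sigma)},\ \ 2^{-1/2-t/(2P)}\big).$$
Then $u_t=A^tu_0$ for a multiplication operator $0\preceq A\preceq I$. Also $\|u_0\|=1$ and $\|u_P\|\ge\frac12$.

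Compressing $A$ to $\operatorname{span}\{u_0,\dots,u_T\}$ gives a finite-dimensional admissible run with the same updates through time $T$. We may thus compute distances in the larger space, where the proof of Lemma 4 applies unchanged. Summing $\|u_t\|$ gives
$$\|\Delta_h\|\le CH\big(\sqrt{\sigma/T}+P/T\big)\qquad(h\le H).$$

**The test direction.** Take $B$ from Lemma 2 with $P'=P+\sigma$ and $c'=\min\{1,\kappa c\}$. Primes again mark these parameters. Write
$$X(P+H)=2\int_H^\infty\operatorname{arsinh}\frac{cP^2}{2(P+y)\sqrt{y(2P+y)}}\,dy.$$
Concavity and $\sigma\le2P/N$ show that
$$Y:=X'(P'+H)\le\kappa(P'/P)^2X_*\le\kappa X_*+C.$$

The rational function $f(z)=B(z)\,T/(z+T)$ is the Laplace transform of a real $\psi\in L^2(0,\infty)$. Plancherel's theorem gives $\|\psi\|^2=T/2$. For $\varphi=(\psi/\sqrt\sigma,0)$,
$$\langle\varphi,u_t\rangle=f(t+\sigma),\qquad \|\varphi\|\,\|\Delta_h\|\le CH\big(1+\sqrt{NP/T}\big)\le CH\sqrt{2+X_*}.\tag{10}$$

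**Its future response is large.** All future values in (10) are positive. Put $q=1/(2+Y)$. For $(1-q)^2H\le i\le H$, Lemma 2, (X2) and (X3) give
$$\langle\varphi,u_{P+i-1}\rangle\ge b:=(2+Y)^{-C}e^{-Y}.$$
At least $qH$ horizons satisfy $(1-q)H\le h\le H$. For each, at least $qh$ indices $i$ lie in $[(1-q)h,h]$. At those horizons,
$$\langle\varphi,\Delta_h\rangle\ge qHb/2.\tag{11}$$

**The SVD keeps little of this response.** If $c'=1$, then $f$ vanishes at $\sigma,\dots,P'-1$, so $\Pi\varphi=0$.

Otherwise $\Lambda'\ge\kappa\Lambda$, and Lemma 2 gives $\langle\varphi,G\varphi\rangle\le N^Ce^{-2\kappa\Lambda}$. The eigenvalue bound in Lemma 4 then gives
$$|\Pi\varphi|_G\le N^Ce^{-\kappa\Lambda},\qquad\|\Pi\varphi\|\le N^Ce^{-(\kappa-1)\Lambda}.$$
By (4), Lemma 3 applies to $(z/(z+P))^2\langle\Pi\varphi,A^zu_0\rangle$. For $P\le t\le T$, it yields
$$|\langle\Pi\varphi,u_t\rangle|\le N^Ce^{-(\kappa-1)\Lambda-X_*}=N^{C-C_2}e^{-\kappa X_*}.\tag{12}$$
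If $t\ge NP$, this follows directly from the norm bound, since then $X_*\le\pi/2$.

Because $\kappa\le2$, the constants $C$ so far do not depend on $C_2$. Choose $C_2$ so that (12) is at most $qb/4$.

**Conclusion.** At each horizon in (11),
$$\operatorname{dist}(\Delta_h,V_\varepsilon)\ge\frac{\langle(I-\Pi)\varphi,\Delta_h\rangle}{\|\varphi\|}\ge\frac{qHb}{4\|\varphi\|}.$$
By (10), the mean relative distance is at least $(2+X_*)^{-C}e^{-\kappa X_*}$.

If $X_*\le\Lambda/2$, then $(\kappa-1)X_*\le CX_*\log N/N\le C\log(2+X_*)$. Otherwise $X_*\asymp N$ and $(\kappa-1)X_*\le C\sqrt{N\log N}$. Both cases give the stated bound. ∎

## A few extra directions leave the rate unchanged

In the small-step analysis of Wu and Zhou, one curvature direction restores an order of accuracy. No fixed number of directions improves the rate found here.

**Theorem 2 (arbitrary enrichment).** For each $k$ there is $C_k$ with the following property. If $H\ge P$ and $N\ge C_k$, some admissible run satisfies
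$$\inf_{\dim Z\le k}\ \frac1H\sum_{h=1}^H\frac{\operatorname{dist}(\Delta_h,V_\varepsilon+Z)}{\|\Delta_h\|}\ge(2+X_*)^{-C_k}e^{-X_*}.$$

*Proof.* Here $X_*\le\pi N/6\le\Lambda/3$, so the preceding construction applies. We let $C_2$ depend on $k$.

Put $\zeta(z)=T/(z+T)$. Replace $f$ by $f\cdot p(\zeta)$, where $p$ is a real polynomial of degree at most $k$ with $\max_{|\zeta|\le1}|p|=1$. Call the resulting vector $\varphi_p$. Since $|\zeta|\le1$ in the right half-plane, the norm bound in (10) and the estimate (12) remain valid.

Given $Z$, a dimension count provides $p$ with $(I-\Pi)\varphi_p\perp Z$. This vector is then orthogonal to $V_\varepsilon+Z$.

Let $n=\lceil H/(4(2k+1)(2+Y))\rceil$. Divide the end of the forecast window into $2k+1$ intervals of length $2n$. For $C_k$ large, their total length is at most $H/2$. It is also at most $C_kH/(2+Y)$, because $2+Y\le CH$. By Lemma 2, (X2) and (X3), we have $f\ge(2+Y)^{-C_k}e^{-Y}$ at the corresponding times.

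On these intervals $|\zeta'|\ge1/(9T)$. Each root of $p$ is therefore closer than $n/(9T)$ to the images of at most two intervals. One interval avoids all roots in this sense. On it, $p(\zeta)$ has constant sign, and factoring $p$ gives $|p(\zeta)|\ge(n/(27T))^k$.

Since $T\le2H$, the increments of $\langle\varphi_p,\Delta_h\rangle$ on this interval have one sign and size at least $b'=(2+Y)^{-C_k}e^{-Y}$. Choose $C_2$ so that (12) is at most $b'/2$. Then $\langle(I-\Pi)\varphi_p,\Delta_h\rangle$ is monotone there, and its absolute values sum to at least $n^2b'/C$.

Divide using (10), and use $Y\le X_*+C_k\log(2+X_*)$. ∎

## The guarantee tolerates a nonquadratic history

**Theorem 3 (inexact history).** Let $\varepsilon\le\frac1{16}$ and $0\preceq\Gamma\preceq I$. Suppose the observed updates satisfy $\|\tilde u_P\|\ge\frac34\|\tilde u_0\|>0$ and
$$\|\tilde u_{t+1}-(I-\Gamma)\tilde u_t\|\le\sqrt\varepsilon\,\|\tilde u_0\|/P\qquad(0\le t<P).$$
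Build $V_\varepsilon$, LocalFull and Restricted from these updates. Then $\min\{1,E\}\le(2+X_*)^Ce^{-X_*}$.

For a loss with $\beta$-Lipschitz Hessian, the displayed condition holds whenever $\eta\beta P^2\max_{t<P}\|\tilde u_t\|^2\le\sqrt\varepsilon\|\tilde u_0\|$.

*Proof.* Normalize $\|\tilde u_0\|=1$, assume $X_*$ is large, and put $u_t=A^t\tilde u_0$. Then $\|\tilde u_t-u_t\|\le\sqrt\varepsilon$ for $t\le P$, so $(u_t)$ is admissible.

Let $\tilde G$ be formed from the observed history. The quantities $|v|_G$ and $|v|_{\tilde G}$ differ by at most a factor of two. Thus (4) holds for $u_t$ with $\tilde G$ in place of $G$.

If $P\le N^3$, the conclusion of Lemma 5 follows from $\|(I-\Pi)u_t\|\le\sqrt{2P\varepsilon}+\sqrt\varepsilon$. Otherwise we check (5) for $\tilde G$.

- Its trace is at most $(5/4)^2$.
- The defects add at most $3\sqrt\varepsilon$ to the telescoping bound $1$ for $\operatorname{tr}(P\Gamma\tilde G)$.
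- They change the identity for $\langle v,\tilde Gv\rangle_\Gamma$ by at most $\sqrt\varepsilon\|v\|\langle v,\tilde Gv\rangle^{1/2}\le|v|_{\tilde G}^2$. Its endpoint term obeys $|\langle v,\tilde u_P\rangle|\le N^C|v|_{\tilde G}$.

Hence Lemma 5, and with it (9), holds for $(u_t)$ and the observed space.

Replacing the forcing $u_P$ by $\tilde u_P$ moves each response by at most $h\sqrt\varepsilon$. Relative to (8), this change is controlled by
$$\sqrt\varepsilon/a\le Ne^{-\Lambda}\le\Lambda e^{-\Lambda}\le X_*e^{-X_*}.$$
The claimed bound follows. ∎

---

# 04 Consequences and Test Cases

## Long histories follow an arcsine law

Suppose $\varepsilon\to0$, $\log(1/\varepsilon)=o(P)$ and $H/P\to\tau<\infty$. Then $c\to0$ and $N\sim L/\pi$. Dominated convergence gives $X_*/N\to\arcsin\frac1{1+\tau}$. By Theorem 1,
$$\boxed{\ \mathcal E=\varepsilon^{\frac1\pi\arcsin\frac1{1+\tau}+o(1)}.\ }$$

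| Limiting ratio $H/P$ | Exponent of $\varepsilon$ |
|---|---|
| $0$ | $1/2$ |
| $\sqrt2-1$ | $1/4$ |
| $1$ | $1/6$ |
| $3$, the ratio used by Wu and Zhou | $0.0804\ldots$ |

This is consistent with their square-root law, which concerns one direction and vanishing step size. Here the cutoff chooses the rank and the spectrum is arbitrary.

## The reliable horizon is $P\min\{P,\log(1/\varepsilon)\}$

Let $H_\delta$ be the largest $H$ with $\mathcal E\le\delta$. By Theorem 1, the transition occurs at $X_*=(1+o(1))\log(1/\delta)$ as $\delta\to0$. For $\delta$ below an absolute constant and $N\ge C\log(1/\delta)$, (X1) gives
$$\boxed{\ H_\delta\asymp\frac{P\min\{P,\log(1/\varepsilon)\}}{\log(1/\delta)}.\ }$$
If $\delta\to0$ and $\log(1/\delta)=o(N)$, the same bounds give $H_\delta\sim NP/\log(1/\delta)$. When also $L=o(P)$, doubling the horizon therefore requires squaring the discarded fraction, to leading order.

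## The rate saturates at an exponentially small cutoff

We have $c=1$ exactly when $\varepsilon\le(1+\sqrt2)^{-4P}$. The rate then equals that of the untruncated history:
$$X_*=\int_0^P\log\frac{T+x}{T-x}\,dx.$$
Every larger cutoff gives a strictly smaller $X_*$. The base $(1+\sqrt2)^4$ is familiar from the conditioning of the Hilbert matrix.

## Two hypotheses cannot be dropped

**Training must not have stalled.** Take $\Gamma=\operatorname{diag}(1,0)$ and $u_0=(1,s)$, with $\varepsilon>0$ fixed. As $s\to0$, the selected line tends to the first axis. All future motion lies on the second axis, so the relative distance tends to one.

**History must agree with the local model.** Take $\mathcal L(x,y)=\chi(x)-2y$, where $\chi(x)=x^2/2$ for $|x|\le1$ and $\chi(x)=|x|-\frac12$ otherwise. Start at $(P,0)$ with $\eta=1$. Every past update is $(-1,2)$ and every future update is $(0,2)$. No energy is discarded, yet $E\ge1/\sqrt5$.

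---

# 05 Concluding Remarks

**Retained energy.** It certifies future response at the sharp rate $X_*$. The square-root exponent survives only for horizons that are short relative to the history.

**Forecast range.** The range grows with the logarithm of the energy precision and saturates at order $P^2$. A fixed number of extra directions does not change the rate.

**Scope.** These are worst-case results for gradient descent with nonnegative local curvature. The constants are not optimized, so they give no numerical certificate at $P=8$. For $H<P$, the exact size of the lower-order correction remains open.
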